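# The Heaviest Key of Layered LSH: A Random Projection Has Maximum Load $n^{1/6}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed job finishes when its busiest machine does. Layered LSH assigns data to machines by, in effect, cutting one Gaussian projection into intervals. Its load balance has been analyzed only through the probability that two far points collide. We ask how many points can receive the same key. Take $n$ points so far apart that every pair collides with probability $O(1/n)$. The pairwise analysis bounds the heaviest key by $O(\sqrt n)$, and a random hash function would give $\Theta(\log n/\log\log n)$. We prove that the worst-case expected load is $n^{1/6\pm o(1)}$, with no restriction on the dimension. More generally, we determine the exponent for collision probability $1/m$, for every $m\ge n$. It is piecewise linear in $\log m/\log n$, with infinitely many pieces, each attained by a distorted grid of a different dimension. We also show that a simple nonlinear step restores the load of a random hash function at the same asymptotic network cost.

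## 1 Introduction

Large similarity search indexes are spread over many machines as (Key, Value) pairs. Two costs then matter: the number of pairs sent over the network, and the largest number of pairs sharing one key. The second is responsible for the "curse of the last reducer" [21].

Bahmani, Goel and Shinde [2] introduced Layered LSH to reduce the first cost. For the second, they prove that two far points are likely to receive different keys. This is a statement about pairs, and it leaves the heaviest key undetermined. In their experiments, the heaviest of 1024 reduce tasks receives 103K points, against an average of 3K.

In this paper we ask the following question. Suppose all data points are far apart, so that locality gives no reason to keep any two together. *How many of them can Layered LSH still place on one key?* The answer is a power of $n$, and we determine the power.

Below we recall the scheme, outline our approach, and state our results.

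### 1.1 Background

**Layered LSH:** The first layer is $H=(H_1,\dots,H_k)$, where $H_i(p)=\lfloor (a_i\cdot p+b_i)/W\rfloor$ and $k=\Theta(\log n)$. The second is $G(v)=\lfloor(\alpha\cdot v+\beta)/D\rfloor$, where $D=\Theta(\sqrt k)$. The vectors $a_i,\alpha$ are standard Gaussian, and $b_i,\beta$ are random shifts. A data point $p$ gets the key $G(H(p))$. A query is sent to the keys of $L$ nearby offsets, as in Entropy LSH [17], and only $O(\sqrt{\log n})$ of these keys are distinct [2]. Up to rounding, $G\circ H$ is a single Gaussian projection cut into intervals, which is the basic hash function of Datar et al. [4].

**Balls and Bins:** Scale the data so that all distances are at least $1$, and let the intervals have length $1/m$. Two points then collide with probability at most $1/m$, so $m$ plays the role of the number of bins. Counting colliding pairs bounds the expected maximum load by $1+n/\sqrt m$. We know of no better upper bound for arbitrary separated data, and of no earlier polynomial lower bound for $m\geq n$.

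### 1.2 Overview of Our Approach

The overload comes from collinear points. An $e$-dimensional grid of $n$ points has about $n^2/K^{e+1}$ lines containing $K$ points. Each has length about $n^{1/e}$, so it projects into one interval with probability about $1/(mn^{1/e})$. These events are highly correlated, because the lines come in parallel families. A slight projective distortion separates their directions and preserves collinearity. We then expect a key of size
$$F(n,m)=\sup_{e=2,3,\dots}\left(\frac{n^{2-1/e}}{m}\right)^{1/(e+1)} .$$
Letting $e\to\infty$ shows that $F\ge1$.

The main work is to show that no data set does worse. We partition the data hierarchically by polynomials. If a heavy key is not concentrated near a line, it contains many affinely independent tuples within small cells, and such tuples rarely collide. If it is concentrated near a line, it contains many pairs within small cells. We then reveal the projection in two stages. The first stage leaves few pairs able to collide, and the second is unlikely to give many of them the same key.

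### 1.3 Our Results

1. For every $m\ge n$, the worst-case expected maximum load of a Gaussian projection is $n^{\pm o(1)}F(n,m)$, and the same holds for Layered LSH. This is $n^{1/6\pm o(1)}$ for $m=n$, and $n^{1/(e(e+1))\pm o(1)}$ for $m=n^{2-2/e}$.
2. For every $m\ge 1$, a planar data set has load $\Omega(n^{1/2}m^{-1/3})$ with constant probability. This exceeds $n/m$ by a polynomial factor whenever $m\ge n^{3/4+\Omega(1)}$.
3. Passing the input of the second layer through random sines and cosines reduces the load for $m\ge n$ to $O(\log n/\log\log n)$, and keeps the $O(\sqrt{\log n})$ network cost.

Section 2 collects the tools we use. Section 3 proves the lower bound and the upper bound, and then gives the modified scheme. Section 4 discusses related work, and Section 5 concludes.

## 2 Preliminaries

**Maximum Load:** Throughout, $g$ is a standard Gaussian vector.

**Definition 1.** A set is *separated* if its points are at pairwise distance at least $1$. A *slab of width $u$* is a set $\{x: g\cdot x\in I\}$, where $I$ is a closed interval of length $u$. Let $K_g(S,u)$ be the largest number of points of $S$ in such a slab. Define
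$$\mathcal L(n,m)=\sup_S\ \mathbb E\,K_g(S,1/m),$$
where $S$ ranges over separated sets of at most $n$ points in Euclidean spaces of any dimension.

The heaviest bucket of $x\mapsto\lfloor m\,g\cdot x+\beta\rfloor$ has between $K_g(S,1/m)/2$ and $K_g(S,1/m)$ points. Also, $K_g$ is subadditive in $S$, and $K_g(S,tu)\le\lceil t\rceil K_g(S,u)$.

**Fact 2.** Let $h_i$ be the distance from $v_i$ to the span of $v_1,\dots,v_{i-1}$. Given the earlier inner products, $g\cdot v_i$ is Gaussian with standard deviation $h_i$. Hence $\Pr[\,|g\cdot v_i|\le u\text{ for all }i\,]\le\prod_i (u/h_i)$.

**Real Algebraic Geometry:** In the next two facts, $A\ge2$ is a constant depending only on the ambient dimension $d$. The *components* of a polynomial are the connected components of the set where it is nonzero.

**Fact 3** (Guth and Katz [8]; Warren [22]). Let $1\le e\le d$ and $B\ge1$.

(a) For every finite multiset $C\subset\mathbb R^e$, there is a nonzero polynomial of degree at most $B$ each of whose components contains at most $A|C|/B^e$ points of $C$.

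(b) A polynomial of degree at most $B$ on $\mathbb R^e$ has at most $AB^e$ components.

The *complexity* of a semialgebraic set bounds the number and degrees of the polynomials defining it. An *$e$-patch* is a semialgebraic subset of $\mathbb R^d$ that, after permuting coordinates, is the graph of a $C^1$ map on an open subset of $\mathbb R^e$ with derivative of norm at most $A$. A $0$-patch is a point.

**Fact 4** ([6, 14, 18, 24]). Let $Y\subset\mathbb R^d$ be semialgebraic of dimension $e$. All counts and complexities below are bounded in terms of $d$ and the complexity of $Y$.

(a) $Y$ is a union of boundedly many patches of dimension at most $e$.

(b) $\overline Y\setminus Y$ is semialgebraic of dimension less than $e$.

(c) The part of $Y$ in a ball of radius $\rho\ge1$ can be covered by $O(\rho^e)$ unit balls.

## 3 The Maximum Load

### 3.1 A Heavy Data Set

**Theorem 5.** For each $e\ge2$ there is $c_e>0$ with the following property. Suppose $m\ge n$, or $e=2$ and $m\ge1$. Then there is a separated set $S\subset\mathbb R^e$ of at most $n$ points such that, with probability at least $c_e$,
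$$K_g(S,1/m)\ge c_e\,(n^{2-1/e}/m)^{1/(e+1)}.$$

*Proof.* Constants in this proof depend on $e$. Let $q\ge2$ and $K\ge1$ be integers, and put $N=Kq$ and $\tau=1/(4q^2N)$. Let $S$ be the image of the grid $\{0,\dots,N-1\}\times\{0,\dots,2N-1\}^{e-1}$ under
$$(t,y)\mapsto \frac{2\,(t,y)}{1+\tau t}.$$
Since $0\le\tau t\le1/4$, images of points with different $t$ differ by at least $1$ in the first coordinate. Points with the same $t$ are scaled by a factor larger than $1$. So $S$ is separated.

Consider the $K$-term progressions in the grid with step $(p,v)$ and first term $(t_0,y_0)$, where
$$q/2<p\le q,\quad v\in\{1,\dots,q\}^{e-1},\quad \gcd(p,v_1)=1,\quad 0\le t_0<p,\quad y_0\in\{0,\dots,N-1\}^{e-1}.$$
There are $M=\Theta(q^{e+1}N^{e-1})$ of them. Each lies on a line $y=b+\sigma t$, with slope $\sigma=v/p$ and intercept $b=y_0-t_0\sigma\in[-N,N]^{e-1}$. Its image lies on the segment
$$\{2(t',\,b+\theta t'):0\le t'\le N\},\qquad \theta=\sigma-\tau b,$$
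as one sees by putting $t'=t/(1+\tau t)$.

Fix a progression. We claim that the number of others with $\|\theta'-\theta\|_\infty\le\Delta$ is zero for $\Delta<\tau/q$, and in general is
$$O\big(M\Delta\,(1/q+\Delta)^{e-2}\big).\tag{3.1}$$

Distinct steps have distinct slopes. These differ by at least $1/q^2$, while $\|\tau b\|_\infty\le1/(4q^2)$. So a different step requires $\Delta\ge1/(2q^2)$ and $\|\sigma'-\sigma\|_\infty\le2\Delta$. This leaves $O(q^2\Delta)$ choices for $(p,v_1)$, then $O(1+q\Delta)$ for each other coordinate of $v$, and at most $qN^{e-1}$ first terms.

For the same step, coprimality makes $b_1$ an injective function of $(t_0,(y_0)_1)$ with values in $\frac1p\mathbb Z$. So other progressions occur only if $\Delta\ge\tau/q$, and there are $O(q\Delta/\tau)N^{e-2}$ of them. Both counts satisfy (3.1).

Write $g=(g_1,g')$. Let $Z$ count the progressions with $|g_1+g'\cdot\theta|\le1/M$, and set $Z=0$ unless $1\le\|g'\|\le2$. Since $\theta$ is bounded, $\mathbb EZ=\Omega(1)$. Integrating over $g_1$ gives
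$$\mathbb EZ^2\le\frac1M\sum_{\theta,\theta'}\Pr\big[\,|g'\cdot(\theta-\theta')|\le2/M,\ \|g'\|\ge1\,\big].$$

For $e=2$, a term vanishes unless $|\theta-\theta'|\le2/M$, so (3.1) gives $\mathbb EZ^2=O(1)$. For $e\ge3$, a term is at most $2/(M\|\theta-\theta'\|)$. Summing (3.1) over dyadic $\Delta$ gives $\mathbb EZ^2=O(1+(\log N)/q)$.

Thus $Z>0$ with constant probability, provided $e=2$ or $q=\Omega(\log N)$. In that event a slab of width $2N/M$ contains $K$ points.

Finally, let $N_0=(n/2^{e-1})^{1/e}$. Take $q=\lceil(Cm/N_0^{e-2})^{1/(e+1)}\rceil$ for a large constant $C$, and $K=\lfloor N_0/q\rfloor$. If $K=0$ the theorem is trivial. Otherwise $N_0/2\le N\le N_0$, so $|S|\le n$ and $2N/M\le1/m$, and $K$ has the stated order. For $m\ge n$ we have $q=\Omega(N^{2/(e+1)})$, as required. ∎

### 3.2 Analysis

We now prove the matching upper bound. A random projection will reduce it to a fixed dimension $d$, so fix $d$ and $0<\epsilon<1/10$, and let $n$ be large. We write $X\lesssim Y$ for $X\le Cn^{C'\epsilon}Y$, where $C'$ depends only on $d$, and $C$ on $d$ and $\epsilon$. The notations $O(\cdot)$ and polylog may depend on both. Put
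$$B=\lceil A^{1/\epsilon}\rceil,\qquad T=\lceil2\log_Bn\rceil,$$
so that $A^T\lesssim1$.

The plan is as follows. Lemma 6 partitions the data. Lemma 7 bounds the number of affinely independent tuples that fall in a slab. Lemma 8 finds many such tuples in any set that is not concentrated near a line, and Lemma 9 handles the sets that are. Theorem 10 combines these.

**Lemma 6.** There is $h=h(d)\in(0,1/10]$ such that every separated set of at most $n$ points in $\mathbb R^d$ splits into polylog $n$ *classes* with the following structure. Each class has nested partitions into *cells* at levels $0,\dots,T$, with one cell at level $0$ and singletons at level $T$. It also has integers $d\ge e_0\ge\dots\ge e_T=0$ such that:

(a) A level-$a$ cell has at most $s_a:=nA^aB^{-(e_0+\dots+e_{a-1})}$ points.

(b) It has $O(\rho^{e_a})$ points in any ball of radius $\rho\ge1$, and it is a singleton if $e_a=0$.

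(c) A subset of it lying within distance $h$ of a $j$-flat meets at most $AB^{\min(j,e_a)}$ cells of level $a+1$.

(d) A subset of the class lying within distance $h$ of a line, ordered along that line, splits into at most $(B+1)^a$ blocks of consecutive points, each inside one level-$a$ cell.

*Proof.* Let $c_d=0$, $c_{e-1}=c_e+(1+A)(c_e+1)$, and $h=1/(10c_0)$. A *node* consists of a level, an $e$-patch $Y$, and a set $C$ of data points within distance $c_eh$ of $Y$. We start at level $0$ with the whole set and $Y=\mathbb R^d$. A node with $e=0$ has one point and passes unchanged to the next level.

If $e\ge1$, let $\pi$ be the coordinate projection over which $Y$ is a graph. Apply Fact 3(a) to $\pi(C)$ to obtain a polynomial $P$ with zero set $Z(P)$. Call $x\in C$ a *wall point* if $\pi(x)$ is within $h$ of $Z(P)$. Group the other points by component. Each group forms a node at the next level, with the same patch.

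Let $x$ be a wall point, and let $y\in Y$ be within $c_eh$ of it. A segment of length at most $(c_e+1)h$ joins $\pi(y)$ to $Z(P)$. Lift this segment to $Y$. The lift either reaches $Y\cap\pi^{-1}Z(P)$, or converges to a point of $\overline Y\setminus Y$ when the segment first leaves the domain of the graph. So $x$ is within $c_{e-1}h$ of the union of these two sets, which has dimension less than $e$.

Decompose that union into patches by Fact 4(a). Distribute the wall points among nearby patches, forming new nodes at the *same* level. Each wall point records the level, and the dimension and index of its new patch.

A point makes at most $d$ records, so all patches have bounded complexity. Put two points in the same class if their records agree. There are $O(\log^dn)$ classes. The level-$a$ cells of a class are its intersections with the last nodes that its points occupy at level $a$. The common dimension of their patches is $e_a$.

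Fact 3(a) gives (a), and Fact 4(c) gives (b). If $e_{T-1}\ge1$ then $s_T\le nB^{-T/2}\le1$. So level-$T$ cells are singletons in every case, and we may set $e_T=0$.

For (c) and (d), note that a non-wall point lies in the same component of $P\circ\pi$ as every point within $h$ of it. So we may replace each point by its projection onto the flat or line. Then (c) follows from Fact 3(b), applied on the flat and on $\mathbb R^{e_a}$. For (d), at each level the polynomial has at most $B$ zeros on the line, so it cuts a block into at most $B+1$ blocks. ∎

From now on $S$ is one class, and $C_a(x)$ is the level-$a$ cell of $x$. For a sequence of levels $\mathbf a=(a_1,\dots,a_j)$ with $1\le j\le d$, an *$\mathbf a$-tuple* is a sequence $(x_0,\dots,x_j)$ in $S$ such that, for each $i\geq 1$, the point $x_i$ lies in $C_{a_i}(x_0)$ and is more than $h$ away from the affine span of $x_0,\dots,x_{i-1}$. Let $N_{\mathbf a}(u)$ count the $\mathbf a$-tuples contained in a slab of width $u$.

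**Lemma 7.** (a) With $\bar e=\max(3/2,e_{a_1})$, we have $\mathbb EN_{\mathbf a}(u)\lesssim n\,s_{a_1}^{-1/\bar e}\prod_{i=1}^j(s_{a_i}u)$.

(b) If $e_a\le3$, then $\mathbb EN_{(a,a)}(u)\lesssim n\,s_a^{4/3}u^2$.

*Proof.* (a) By Fact 2, a tuple lies in a slab with probability $O(u^j/\|x_1-x_0\|)$. By Lemma 6(b), the $i$-th nearest point to $x_0$ in $C_{a_1}(x_0)$ is at distance $\Omega(i^{1/\bar e})$. So the reciprocal distances sum to $O(s_{a_1}^{1-1/\bar e})$. Each later point $x_i$ has at most $s_{a_i}$ choices.

(b) The probability is at most $u^2/V$, where $V$ is the area of the parallelogram spanned by $x_1-x_0$ and $x_2-x_0$. Let $y$ be the farther of $x_1,x_2$ from $x_0$, and $z$ the nearer. Put $\ell=\|y-x_0\|$, and let $r\le \ell$ be the distance from $z$ to the line $x_0y$. Then $V=\ell r$, and also $V\ge h\|z-x_0\|$.

Fix $x_0$ and $y$, and sum $1/V$ over $z$. Among points with $r\le1$, the $i$-th nearest to $x_0$ is at distance $\Omega(i)$, so these contribute $O(\log n)$. For dyadic $r\ge1$, Lemma 6(b) allows $O(\min(s_a,\ell r^2))$ points at distance between $r$ and $2r$ from the line. They contribute
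$$O\big(s_a^{1/3}(\ell r^2)^{2/3}/(\ell r)\big)=O\big(s_a^{1/3}(r/\ell)^{1/3}\big).$$
This sums to $O(s_a^{1/3})$ over dyadic $r\le\ell$. There are at most $ns_a$ choices of $(x_0,y)$. ∎

**Lemma 8.** Let $U\subseteq S$ have $K\geq 1$ points. One of the following holds.

(i) At least $2^{-d}K$ points of $U$ lie within distance $h$ of a line.

(ii) There are integers $d\ge j_0\ge\dots\ge j_T=0$, with $j_0\ge2$ and with $j_a=0$ whenever $e_a=0$, such that the numbers
$$k_a=K\prod_{b<a}B^{-\min(j_b,e_b)}$$
have two properties. First, $k_T\lesssim1$. Second, whenever $j_{a_i}\ge i$ for all $i$, the set $U$ contains $\gtrsim K\prod_ik_{a_i}$ $\mathbf a$-tuples.

*Proof.* We maintain sets labelled by an integer $j$, each lying within $h$ of a $j$-flat. To *reduce* such a set, repeat the following step while possible: if $j\ge1$ and at least half of the set lies within $h$ of a $(j-1)$-flat, keep only that part and decrease $j$.

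Start with $U$, labelled $d$, and reduce it to obtain the level-$0$ set. If its label is at most $1$, then (i) holds. Otherwise, split it among the level-$1$ cells, reduce each part, and continue to level $T$. Singletons always reduce to label $0$. A set with label $j$ ultimately keeps at least a $2^{-j}$ fraction of its points, by induction from the bottom. So at least $2^{-d}K$ points survive.

Each survivor $x$ lies in reduced sets $U_0(x)\supseteq\dots\supseteq U_T(x)$ with nonincreasing labels. There are polylog $n$ possible label sequences. So one sequence $(j_a)$ is shared by a set $X$ of $\gtrsim K$ survivors.

By Lemma 6(c), the points of $X$ occupy $R_a\lesssim K/k_a$ sets at level $a$. At most $|X|/(2T+2)$ of them lie in level-$a$ sets of size less than $|X|/((2T+2)R_a)$. Hence half the points $x\in X$ satisfy $|U_a(x)|\gtrsim k_a$ for every $a$. Taking $a=T$ gives $k_T\lesssim1$.

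Let $x_0$ be one of these points, and choose $x_i\in U_{a_i}(x_0)$ in turn. The affine span of the earlier points has dimension less than $j_{a_i}$. Since $U_{a_i}(x_0)$ is reduced, more than half of its points are farther than $h$ from that span. This gives the required number of tuples. ∎

For points near a line, counting pairs loses a factor of $K$. The next lemma recovers it.

**Lemma 9.** Let $u\le1/2$, $\rho\ge1$ and $e_a\ge1$. There is a random variable $Y\ge0$, defined jointly with $g$, with $\mathbb EY\lesssim n\,u\,s_a^{1-1/e_a}$, such that the following holds outside an event of probability $n^{-2}$. We have $K^2\lesssim Y$ for every $K$ satisfying both of these conditions:

(i) $K_g(S,u')\le2K(u'/u)^{1-\epsilon}$ for all $u'\ge u$.

(ii) Some slab of width $u$ contains a set $X\subseteq S$ of at least $K/\ln^2n$ points, at pairwise distance at least $\rho/2$. For each $x\in X$, the slab also contains a point $y\in C_a(x)$ with $\rho\le\|x-y\|<2\rho$.

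*Proof.* Put $\lambda=\ln n$ and $\eta=u/\rho$. Write $g=g_0+\eta g_1$, where $g_0\sim\mathcal N(0,(1-\eta^2)I)$ and $g_1\sim\mathcal N(0,I)$ are independent. The exceptional event is $\|g_1\|>\lambda$.

*First stage.* Call $x\in S$ *active* if some $y\in C_a(x)$ has $\rho\le\|x-y\|<2\rho$ and $|g_0\cdot(x-y)|\le3\lambda u$. By Lemma 6(a) and (b), the expected number of active points is
$$O\big(n\min(s_a,\rho^{e_a})\,\lambda u/\rho\big)\lesssim n\,u\,s_a^{1-1/e_a}.$$

Tile $\mathbb R^d$ by cubes of diameter $\rho/3$, and tile $\mathbb R$ by intervals of length $u$. For each cube and each interval, choose one active point $x$ in the cube with $g_0\cdot x$ in the interval, if there is one. Let $R$ be the set of chosen points. It depends only on $g_0$.

Under (ii), every $x\in X$ is active, and these points lie in different cubes. The representative $x'\in R$ of $x$ satisfies $|g\cdot(x-x')|\le\lambda u$. So at least $|X|$ points of $R$ project under $g$ into an interval $I$ of length $u_1=3\lambda u$.

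*Second stage.* Let $\varphi$ be the centered Gaussian density with standard deviation $u_1$. Fix an even Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$. Put $u_2=\lambda^{4/\epsilon}u_1$ and $\phi_2(t)=\phi(t/u_2)/u_2$, and define
$$\psi=\varphi-\varphi*\phi_2,\qquad f(t)=\sum_{x\in R}\psi(t-g\cdot x),\qquad Y=u_1\|f\|_2^2 .$$

For $t\in I$, the terms involving $\varphi$ alone sum to at least $|X|/(5u_1)\ge K/(5\lambda^2u_1)$. The terms involving $\varphi*\phi_2$ sum in absolute value to $O(K_g(S,u_2)/u_2)$, which is $O(K/(\lambda^3u_1))$ by (i). So $f\ge|X|/(10u_1)$ on $I$, and $Y\ge|X|^2/100\gtrsim K^2$.

It remains to bound $\mathbb EY$. Averaging over $g_1$ gives
$$\mathbb E_{g_1}\|f\|_2^2=\sum_{x,x'\in R}\Psi_{\eta\|x-x'\|}\big(g_0\cdot(x-x')\big),\qquad \hat\Psi_t(\xi)=\hat\psi(\xi)^2\exp(-t^2\xi^2/2).$$

The function $\hat\psi$ vanishes for $|\xi|\le1/u_2$. Hence $|\Psi_t|=O(\exp(-\lambda^2/2)/u_1)$ for $t\ge\lambda u_2$, and these pairs contribute $O(|R|/u_1)$ in total.

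For $t<\lambda u_2$, we have $\|\hat\Psi_t\|_1=O(1/u)$ and $\|\hat\Psi_t''\|_1\le u\cdot\operatorname{polylog}n$. Therefore
$$|\Psi_t(v)|\le\min(1/u,\ u/v^2)\cdot\operatorname{polylog}n.$$
For fixed $x$, the points $x'$ in this range lie in polylog $n$ cubes, and each cube has at most one point of $R$ per interval. So they contribute at most $(\operatorname{polylog}n)/u$.

Altogether $\mathbb E_{g_1}Y\lesssim|R|$. The first stage bounds $\mathbb E|R|$. ∎

**Theorem 10.** For every $\epsilon_0>0$ there is $C$ such that $\mathcal L(n,m)\le Cn^{\epsilon_0}F(n,m)$ for all $m\ge n$.

*Proof.* Put $w=1/m$. By monotonicity we may assume $m\le n^2$.

*Reducing the dimension.* Let $\Gamma$ be a standard Gaussian matrix with $d$ rows, and let $g'\in\mathbb R^d$ be an independent standard Gaussian vector. Then $g=\Gamma^{\mathsf T}g'/\|g'\|$ is standard Gaussian.

If $\|v\|\geq 1$, then $\Pr[\|\Gamma v\|\le t]\le t^d$. So, except with probability $O(1/n)$, the set $S'=n^{3/d}\Gamma S$ is separated and $\|g'\|\le\ln n$. In that case
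$$K_g(S,w)\le\lceil n^{3/d}\ln n\rceil\,K_{g'}(S',w).$$
We choose $d$ large, and then $\epsilon$ small. By subadditivity, it suffices to prove $\mathbb EK_g(S,w)\lesssim F(n,m)$ for a single class $S\subset\mathbb R^d$.

*Setup.* Consider the random variables of Lemmas 7 and 9 for all levels, all widths $u=2^iw\le1/2$, and all dyadic $\rho\in[1,n^4]$. There are polylog $n$ of them. Divide each by the stated bound on its expectation, and let $\mathcal Z$ be $1$ plus their sum. Then $\mathbb E\mathcal Z\lesssim1$.

Exclude the exceptional events of Lemma 9. Also exclude the event that two points at distance more than $n^4$ lie in a slab of width $1$. The excluded events have total probability $O(1/n)$, so they contribute $O(1)$ to the expected load.

Let $\kappa=K_g(S,w)$. We show that $\kappa\lesssim\mathcal Z\,F(n,m)$, which will finish the proof. We may assume $\kappa\ge n^{3\epsilon}$.

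Choose $u=2^iw$, with $i\ge0$, to maximize $K_g(S,u)/u^{1-\epsilon}$. Let $U$ consist of the $K=K_g(S,u)$ points in a heaviest slab. This choice gives condition (i) of Lemma 9. Also $n\ge K\ge\kappa(u/w)^{1-\epsilon}$, so $u/w\le n^{1-2\epsilon}$ and $u\le1/2$. It follows that
$$K\ge\kappa,\qquad K/u\ge n^{-\epsilon}\kappa/w,\qquad K\ge nu.\tag{3.2}$$
Now apply Lemma 8 to $U$.

*Near a line.* Suppose a set $U'$ of at least $2^{-d}K$ points of $U$ lies within $h$ of a line. Let $a\le T$ be largest with $(B+1)^a\le|U'|/2$. By Lemma 6(d), at least half the points of $U'$ share a level-$a$ cell with their successor along the line. In particular, $e:=e_a\ge1$ and $a<T$. So $B^a\gtrsim K$, and $s_a\lesssim n/K^e$.

For some dyadic $\rho$, at least $K/\ln^2n$ of these points are at distance in $[\rho,2\rho)$ from their successor. Their projections onto the line are at least $\rho-2h\ge\rho/2$ apart. Lemma 9 now gives
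$$K^2\lesssim\mathcal Z\,n\,u\,(n/K^e)^{1-1/e},\qquad\text{that is,}\qquad K^{e+1}\lesssim\mathcal Z\,n^{2-1/e}u.$$
By (3.2), $\kappa^{e+1}\lesssim\mathcal Z\,n^{2-1/e}/m$. Thus $\kappa\lesssim\mathcal ZF(n,m)$. For $e=1$, this last step uses $n/m\le1\le F$.

*Away from lines.* Suppose instead that Lemma 8(ii) holds. Take logarithms to base $B$, and put
$$\nu=\log n,\quad \chi=\log K,\quad \vartheta=\log\frac K{nu},\quad z=\log\mathcal Z,\quad \mu=\min(\chi,\vartheta)\ge0.$$
We write $\preceq$ for the logarithmic form of $\lesssim$. Our goal is
$$4\mu+2\vartheta\preceq\nu+3z.\tag{3.3}$$
By (3.2) and $m\ge n$, this implies $\kappa^4(\kappa m/n)^2\lesssim n\mathcal Z^3$. Hence $\kappa\lesssim\mathcal Z(n^{3/2}/m)^{1/3}\le\mathcal ZF(n,m)$.

Let $a^*$ be the last level with $k_a\ge1$ and $j_a\ge1$. At the next level, either $k_a<1$ or $k_a=k_T$. So $k_{a^*}\lesssim1$.

*Case 1: some $a\le a^*$ has $j_a\ge2$ and $e_a\le3$.* Lemmas 7(b) and 8 give $Kk_a^2\lesssim\mathcal Z\,n\,s_a^{4/3}u^2$. The definitions give $s_a\lesssim nk_a/K$. Using $k_a\ge1$, we obtain $K^7\lesssim\mathcal Z^3n(nu)^6$. This says $\chi+6\vartheta\preceq\nu+3z$, which implies (3.3).

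*Case 2: every $a\le a^*$ with $j_a\ge2$ has $e_a\ge4$.* Put $J=j_0\ge2$. For $i=1,\dots,J$, let $a_i$ be the last level $a\le a^*$ with $j_a\ge i$. Thus $a_1=a^*$. Put $\bar e=\max(3/2,e_{a^*})$. Lemmas 7(a) and 8 give
$$\chi+\frac{\log s_{a^*}}{\bar e}+\sum_{i=1}^J\log\frac{k_{a_i}}{s_{a_i}u}\preceq\nu+z.\tag{3.4}$$

For $b<a^*$, put $x_b=\min(j_b,e_b)$ and $r_b=\max(1,e_b/j_b)$. Up to errors absorbed by $\preceq$,
$$\chi=\sum_{b<a^*}x_b,\qquad \log s_{a^*}=\nu-\sum_{b<a^*}r_bx_b,\qquad \log\frac{k_a}{s_au}=\vartheta+\sum_{b<a}(e_b-j_b)_+ .$$
For all but at most $d$ levels $b<a^*$, exactly $j_b$ of the $a_i$ exceed $b$. Also $j_b(e_b-j_b)_+=x_b(e_b-j_b)_+$. So (3.4) becomes
$$J\vartheta+\sum_{b<a^*}\gamma_bx_b\preceq\Big(1-\frac1{\bar e}\Big)\nu+z,\qquad \gamma_b=1+(e_b-j_b)_+-\frac{r_b}{\bar e}.\tag{3.5}$$

Since $r_b\le1+(e_b-j_b)_+$, we have $\gamma_b\ge0$. We claim also that $J+\gamma_b\ge6(1-1/\bar e)$. Dropping the subscript $b$, this is the inequality
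$$J+(e-j)_++\frac{6-r}{\bar e}\ge5.$$
If $r\ge6$, the left side is at least $J+(r-1)-(r-6)\geq 5$. If $r<6$, we use $\bar e\le\max(3/2,e)$ and check three possibilities:

- If $j=e=1$, the left side is at least $2+10/3$.
- If $j=1$ and $e\ge2$, it is at least $e+6/e$, which is at least $5$ for integer $e$.
- If $j\ge2$, then $e\ge4$ and $J+(e-j)_+\ge e$. This suffices for $e\ge5$. For $e=4$ we have $r\le2$, so the last term is at least $1$.

This proves the claim. Let $\gamma=\max(0,\,6(1-1/\bar e)-J)$, so that $\gamma_b\ge\gamma$ for every $b<a^*$. Up to the same errors, the left side of (3.5) is at least
$$J\vartheta+\gamma\chi\ \ge\ (J+\gamma)\mu+J(\vartheta-\mu)\ \ge\ \Big(1-\frac1{\bar e}\Big)(4\mu+2\vartheta).$$
Dividing by $1-1/\bar e\ge1/3$ gives (3.3). ∎

**Corollary 11.** For $m\ge n$, we have $\mathcal L(n,m)=n^{\pm o(1)}F(n,m)$. The same formula gives the worst-case expected size of the heaviest key of Layered LSH, over data sets of $n$ points at pairwise distance at least $mW$.

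*Proof.* Terms of $F$ with $e>1/\epsilon_0$ are at most $n^{\epsilon_0}$. So only finitely many instances of Theorem 5 are needed for each $\epsilon_0$, and Theorem 10 gives the matching bound.

For Layered LSH, put $g=\sum_i\alpha_ia_i/\|\alpha\|$. This vector is standard Gaussian and independent of $\alpha$. The rounding error of $H$ has norm at most $\sqrt k$. Hence $\alpha\cdot H(p)/\|\alpha\|$ differs from $g\cdot p/W$ by a term independent of $p$, plus an error of at most $\sqrt k$.

So each key lies within a slab of width $(D/\|\alpha\|+2\sqrt k)W$, and each slab of width $W$ meets $O(1+\sqrt k\,\|\alpha\|/D)$ keys. Averaging over $\alpha$, the expected heaviest key is within a factor $O(\sqrt k)$ of $\mathbb EK_g(S,W)$. ∎

**Remark 12.** The term with index $e$ is the largest in $F$ for $n^{2-2/(e-1)}\le m\le n^{2-2/e}$. At $m=n$, planar and three-dimensional data are both worst possible. As $m$ approaches $n^2$, the maximizing dimension tends to infinity, and the load falls to $n^{o(1)}$ only in that limit.

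### 3.3 A Balanced Second Layer

The overload in Theorem 5 arises because a linear map preserves collinearity. We remove it by first mapping separated points to nearly orthogonal vectors.

Let $t=\lceil\ln n\rceil$, $\omega=\sqrt{2\ln(4t)}$ and $M=96t^3$. For independent standard Gaussian vectors $z_1,\dots,z_M$ and $\alpha$, and an arbitrary shift $\beta$, define
$$\Phi(v)=\frac1{\omega\sqrt M}\big(\cos(\omega z_i\cdot v),\ \sin(\omega z_i\cdot v)\big)_{i\le M},\qquad G'(v)=\lfloor m\,\alpha\cdot\Phi(v)+\beta\rfloor .$$

**Theorem 13.** (a) On any separated set of $n$ points, the heaviest key of $G'$ has expected size $O(\log n+(n/m)\sqrt{\log\log n})$. For $m\ge n$, the expected size is $O(\log n/\log\log n)$.

(b) Any $L=n^{O(1)}$ points within distance $r$ of a common point receive $O(1+rm\sqrt{\log L})$ distinct keys in expectation.

*Proof.* (a) For distinct data points $v,v'$, the quantity $\omega^2\Phi(v)\cdot\Phi(v')$ is an average of $M$ independent cosines, each with mean
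$$\exp(-\omega^2\|v-v'\|^2/2)\le1/(4t).$$
By Hoeffding's inequality, all these averages have absolute value at most $1/(2t)$, except with probability $1/n$. The exceptional event adds at most $1$ to the expected load.

Outside that event, the Gram matrix of any $j\le t$ distinct images has least eigenvalue at least $1/(2\omega^2)$. By the first statement of Fact 2, these $j$ points share a key with probability at most $(\omega/m)^{j-1}$.

Let $K$ be the size of the heaviest key. Counting ordered $j$-tuples gives $\mathbb E(K-j)_+^j\le n(n\omega/m)^{j-1}$. Hence
$$\mathbb EK\le j+n^{1/j}\max(1,n\omega/m).$$
Take $j=t$ for the first bound, and $j=\lceil2\ln n/\ln\ln n\rceil$ for the second.

(b) We have $\|\Phi(v)-\Phi(v')\|^2\le\frac1M\sum_i(z_i\cdot(v-v'))^2$. Since $\log L=O(M)$, Gaussian concentration shows that the images lie within expected radius $O(r)$ of the image of the common point. Their projections onto $\alpha$ therefore have expected range $O(r\sqrt{\log L})$. ∎

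**Remark 14.** To use $G'$ in Layered LSH, apply it to the labels $H(p)$, scaled down by $\Theta(m\sqrt k)$. Suppose $k$ is a large enough multiple of $\log n$ and $m$ exceeds a constant. By the estimates in [2, Section 3.2], with high probability the scaled labels of data at distance at least $mW$ are separated, and those of a query's offsets lie within radius $O(1/m)$. Part (b) then gives expected network cost $O(\sqrt{\log n})$.

## 4 Related Work

**Distributed LSH:** Haghani et al. [10] map LSH buckets to peers using a second hash function, and Layered LSH [2] gave that approach guarantees on network cost and pairwise separation. Beame and Rashtchian [3] bound the maximum load of one-round similarity joins on the Hamming cube. The join algorithms in [11, 15] balance load by processing the hash buckets after they are formed. These works do not determine the heaviest bucket of a Gaussian projection.

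**Maximum Load of Hash Families:** The analogous question for universal hashing is classical. Alon et al. [1] show that pairwise independence alone allows load $\Omega(\sqrt n)$, and that linear functions over some large finite fields have polynomial load. Knudsen [13] proves an upper bound of $\tilde O(n^{1/3})$ for hashing modulo a prime. Jaber, Kumar and Zuckerman [12] prove that linear maps over $\mathbb F_2$ match a random function. Dhar and Dvir [5] connect such questions to Kakeya-type problems over finite fields. Our result settles the exponent for the standard Euclidean hash function.

**Incidence Geometry:** The closest mathematical work is by Guth, Solomon and Wang [9], who prove sharp incidence bounds for well-spaced tubes in two and three dimensions. By point-line duality, their planar theorem is close to the case of our problem in which the data are spread evenly over a square. The frequency splitting in Lemma 9 is their high-low method. We assume only separation and allow every dimension, so we must also treat uneven data and heavy flats of all dimensions.

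Theorem 5 adapts Erdős's grid example for the Szemerédi–Trotter theorem. Wolff [23] used that example to obtain rich lines in many directions. Lemma 6 combines polynomial partitioning [8], iteration at constant degree [20], and Guth's thickened walls [7]. For multilevel partitions on varieties, see [16]. The map $\Phi$ is the random Fourier feature map of Rahimi and Recht [19].

## 5 Conclusions

We determined the worst-case load exponent of a Gaussian projection, and hence of Layered LSH, for all $m\ge n$. The load can be polynomially larger than under random hashing even when no two data points are close. A nonlinear second layer removes this effect at the same asymptotic network cost.

We have not determined the exponent for $m<n$. There our results give the lower bound $\Omega(n^{1/2}m^{-1/3})$ and, by subdividing slabs, the upper bound $n^{7/6+o(1)}/m$. We conjecture that the truth is $n^{\pm o(1)}\max(n/m,\ n^{1/2}m^{-1/3})$. Our bounds concern worst-case separated data, and we do not claim that they explain the imbalance measured in [2].
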